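# Exact Worst-Case Learning Rates for Sobolev Training in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sobolev training fits a model to noisy values and noisy gradients of a target. For its kernel ridge version, ul Abdeen et al. (2023) proved a rate of at best $\mathcal O(n^{-1/2+\epsilon})$ for the squared $L^2$ error. We determine the worst-case rate under their capacity and approximation conditions, up to constants and for all values of the exponents. If the inputs satisfy a local Poincaré inequality and the target lies in the RKHS, every $C^2$ kernel gives $1/n$ in dimension one and $(\log n)/n$ in dimension two. For a kernel of order $m$ in dimension $d\ge3$, the rate is $n^{-(2m-2)/(2m+d-4)}$. A vanishing gradient weight improves this exponent, with a transition at $d=4$. No choice of the two parameters is minimax optimal over input densities bounded above and below, even for the periodic Sobolev kernel. A combination of two runs attains the minimax rate $n^{-2m/(2m+d-2)}$ for every kernel of order $m$.

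**Keywords:** Sobolev training, gradient data, learning rate, lower bounds, reproducing kernel Hilbert space.

## 1. INTRODUCTION

Gradients of a target function are often available together with its values, for instance in model distillation, stochastic simulation and cost function estimation. *Sobolev training* (Czarnecki et al., 2017) uses them by adding a gradient misfit to the loss. In a reproducing kernel Hilbert space (RKHS), the method goes back to Zhou (2008) and was analyzed by Shi et al. (2010) and Sheng et al. (2018).

Our starting point is Theorem 1 of ul Abdeen et al. (2023). For covering exponent $s$ and regularization error $\lambda^\gamma$, it bounds the squared $L^2$ error by $\mathcal O(n^{-\gamma/((1+\gamma)(1+s))})$. Gradient data change only the constants in that bound.

The closest later result is due to Brogat-Motte et al. (2026), who give finite-sample bounds for targets in the RKHS. For a Sobolev kernel of order $m$ with $n$ values and $n$ gradients, their rate is $n^{-3/4+d/(8m-8)}$ up to logarithms. Their parametric rate requires at least $n^2$ gradients. Bona-Pellissier et al. (2026) prove consistency and rates under source conditions, and Fisher et al. (2025) study random feature models. Gogolashvili (2026) obtains minimax rates under an approximate physical law when the kernel and the differential operator share an eigenbasis.

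In statistics, Hall and Yatchew (2007) showed that derivative data can reduce the nonparametric dimension. The shift from $d$ to $d-2$, and the rates $1/n$ and $(\log n)/n$ for $d=1,2$, were found for tensor-product spaces by Dai and Chien (2017) and Dai (2025). These works leave open the exact rate of Sobolev training for a general kernel.

This paper makes four contributions.

1. We prove an error bound for every $C^2$ kernel, including targets outside the RKHS, in which gradient data reduce the order of the variance (Theorem 1).
2. We derive matching upper and lower bounds on the worst-case rate, for a fixed and for an optimally tuned gradient weight (Theorem 2).
3. We show that the worst case for targets in the RKHS occurs with the periodic Sobolev kernel, so the algorithm is not minimax optimal when $d\ge3$ (Theorem 3).
4. We remove this loss for all kernels by combining two runs (Theorem 4).

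Section 2 fixes the setting. Section 3 states the results and the main lemmas, Section 4 compares exponents, and Section 5 concludes. Cited tools are in Appendix A and the remaining proofs are in Appendix B.

## 2. PROBLEM SETTING AND PRELIMINARIES

Let $X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $\tau$. The pairs $(x_i,y_i)$, $i\le n$, with $y_i=(y_i^0,\tilde y_i)\in\mathbb R\times\mathbb R^d$, are independent with law $\rho$. For a kernel $K$ with RKHS $\mathcal H_K$, and for $\lambda>0$ and $\beta\ge0$, Sobolev training returns

$$
f_z=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\Big[(y_i^0-f(x_i))^2+\beta|\tilde y_i-\nabla f(x_i)|^2\Big]+\lambda\|f\|_K^2 .\tag{1}
$$

Write $\rho_X$ for the input law, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $F_\rho(x)=E[y\mid x]=(f_\rho(x),\tilde f_\rho(x))$. The regularization error is

$$
D_\beta(\lambda)=\min_{f\in\mathcal H_K}\ \|f-f_\rho\|_\rho^2+\beta\|\nabla f-\tilde f_\rho\|_\rho^2+\lambda\|f\|_K^2,
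$$

and $f_\lambda$ denotes the minimizer. Let $S:\mathcal H_K\to L^2(\rho_X)$ be the inclusion, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $S^*S$.

**Definition 1.** The kernel has *covering exponent* $s>0$ if, for every $\epsilon>0$, the unit ball of $\mathcal H_K$ can be covered by $\exp(c_s\epsilon^{-s})$ balls of radius $\epsilon$ in the uniform norm. Its *order* is then

$$
m=\max\{d/s,\ 1+d/2\}.
$$

**Remark 1.** For $m>1+d/2$, a kernel whose RKHS is the Sobolev space $H^m$ has order $m$. An example on $[0,1]^d$ is the periodic Sobolev kernel

$$
K_m(x,x')=\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-m}e^{2\pi ik\cdot(x-x')}.
$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend on $d,\tau,s,\gamma$ and the constants in the assumptions below. They depend on $\beta$ only when $\beta$ is held fixed.

## 3. MAIN RESULTS

The first three assumptions are those of ul Abdeen et al. (2023), up to the values of the constants.

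**Assumption 1.** $|y|\le\sigma$ almost surely.

**Assumption 2.** $K\in C^2(X\times X)$ is a Mercer kernel, and $K(x,x)+\sum_{\alpha=1}^d\partial_{x^\alpha}\partial_{x'^\alpha}K(x,x')|_{x'=x}\le\kappa^2$ on $X$.

**Assumption 3.** $K$ has covering exponent $s$, and $D_1(\lambda)\le c_\gamma\lambda^\gamma$ for all $\lambda>0$, where $0<\gamma\le1$.

The case $\gamma=1$ covers $f_\rho\in\mathcal H_K$ with $\tilde f_\rho=\nabla f_\rho$. The earlier proof also invokes a Poincaré inequality. Such an inequality requires centering and a condition on $\rho_X$, so we state it as a separate assumption, in local form.

**Assumption 4.** For every half-open axis-parallel cube $Q$ of side $h$ and every $f\in C^1(X)$,

$$
\min_{a\in\mathbb R}\int_Q(f-a)^2d\rho_X\le Ph^2\int_Q|\nabla f|^2d\rho_X .
$$

This holds with $P=d/\pi^2$ for log-concave densities (Payne and Weinberger, 1960; Ferone et al., 2012). It therefore holds, with a larger $P$, for every density within constant factors of a log-concave one. In particular it holds for densities bounded above and below.

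### 3.1 Learning rates for Sobolev training

Put $\bar\beta=\max\{1,\beta\}$ and $\theta=\bar\beta\kappa^2/(n\lambda)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Set $g_j=\min\{1,\nu_j/\lambda\}$ and $V=\sum_{j\ge1}(g_j^2+\beta g_j)$. Then*

$$
E\|f_z-f_\rho\|_\rho^2\le(1+\theta)^2D_\beta(\lambda)+2(1+\theta)\frac{\sigma^2V}{n}.\tag{2}
$$

*For an absolute constant $c$ and every $0<\delta<1$, with confidence $1-\delta$,*

$$
\|f_z-f_\rho\|_\rho^2\le c\Big(1+\theta\log\frac{2n}\delta\Big)^3\Big[D_\beta(\lambda)+\frac{\sigma^2(V+\bar\beta)}n\log\frac2\delta\Big].\tag{3}
$$

*If Assumption 4 also holds, both bounds remain true with*

$$
g_j=\min\Big\{1,\ \frac{\nu_j}\lambda,\ \frac{16P\tau^2}{\beta j^{2/d}}\Big\}\qquad(j\ge2).\tag{4}
$$

**Proof.** See Appendix B.4. □

Let $\mathcal P_0$ be the class of pairs $(K,\rho)$ satisfying Assumptions 1–3 with given constants. Let $\mathcal P_1$ be the subclass that also satisfies Assumption 4. Define

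$$
\mathcal R_n(\mathcal P)=\sup_{(K,\rho)\in\mathcal P}\ \inf_{\lambda>0,\ \beta\in\mathcal I}E\|f_z-f_\rho\|_\rho^2,
\qquad
\varepsilon_n(q)=n^{-\gamma}+n^{-\gamma/(\gamma+q)}.
$$

The weight is *fixed* if $\mathcal I$ is a single positive number, and *tuned* if $\mathcal I=[0,\infty)$.

**Theorem 2.** *The following hold as $n\to\infty$.*

*(a) For a fixed or tuned weight, $\mathcal R_n(\mathcal P_0)\asymp\varepsilon_n(d/(2m))$.*

*(b) For a fixed or tuned weight, $\mathcal R_n(\mathcal P_1)\asymp n^{-\gamma}$ if $d=1$, and $\mathcal R_n(\mathcal P_1)\asymp n^{-\gamma}+(\log n)/n$ if $d=2$.*

*(c) For $d\ge3$ and a fixed weight, $\mathcal R_n(\mathcal P_1)\asymp\varepsilon_n(q)$ with $q=\dfrac{d-2}{2m-2}$.*

*(d) For $d\ge3$ and a tuned weight,*

$$
\mathcal R_n(\mathcal P_1)\asymp
\begin{cases}
\varepsilon_n(q),& q=\dfrac{3}{6m-4},& d=3,\\[2mm]
n^{-\gamma}+\big((\log n)^{q/2}/n\big)^{\gamma/(\gamma+q)},& q=\dfrac2{2m-1},& d=4,\\[2mm]
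\varepsilon_n(q),& q=\dfrac{d-2}{2m-1},& d\ge5.
\end{cases}
$$

*The upper bounds hold on every $X$, with parameters that do not depend on $(K,\rho)$. The lower bounds hold on $[0,1]^d$ once $\sigma,\kappa,c_s,c_\gamma,P$ exceed a constant depending on $d$ and $s$.*

**Proof.** See Appendices B.5 and B.6. □

**Remark 2.** Part (a) needs no condition on $\rho_X$, and its exponent exceeds $\gamma/((1+\gamma)(1+s))$ for all $s$ and $\gamma$. It also shows that, without such a condition, gradient data do not improve on the classical value $q=d/(2m)$. Under Assumption 4 the value of $q$ is strictly smaller. By (3), the upper bounds hold with confidence $1-\delta$ up to logarithmic factors.

**Remark 3.** The upper bounds with $m=1+d/2$ do not use the covering condition. For $\gamma=1$ and $d\ge3$, every $C^2$ kernel therefore gives at least the rate $n^{-d/(2d-2)}$ under Assumption 4.

The extremal kernels in Theorem 2 depend on $n$. For $\gamma=1$, a single standard kernel suffices if the input density is unknown.

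**Theorem 3.** *Let $d\ge3$, $m>1+d/2$ and $K=K_m$. Let $\mathcal Q$ consist of the laws $\rho$ with $\|f_\rho\|_K\le1$, $\tilde f_\rho=\nabla f_\rho$, $|y|\le\kappa+\sqrt{d+1}$, and an input density with values in $[1/2,3/2]$. Then*

$$
\inf_{\lambda>0,\ \beta\in\mathcal I}\ \sup_{\rho\in\mathcal Q}E\|f_z-f_\rho\|_\rho^2
$$

*has the order in Theorem 2(c) for a fixed weight, and the order in Theorem 2(d) for a tuned weight, with $\gamma=1$.*

**Proof.** See Appendix B.7. □

**Remark 4.** In the proof, an oscillating density converts a high-frequency gradient error into a low-frequency value error. The idea comes from finite element methods, where rough coefficients destroy the usual gain of the $L^2$ error over the energy error (Babuška and Osborn, 2000).

### 3.2 Attaining the minimax rate

Let $d\ge3$, $r=1+\gamma(m-1)$ and $\ell=\lceil n^{1/(2r+d-2)}\rceil$. Enclose $X$ in a half-open cube of side $2\tau$, and divide it into $\ell^d$ equal *cells* of side $h=2\tau/\ell$. Let $f_1,f_2$ be the outputs of (1) with $\beta=1$ and

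$$
\lambda_1=\max\{\ell^{2-2m},1/n\},\qquad\lambda_2=1/n .
$$

Take $n$ further inputs, obtained for example by sample splitting. On a cell containing some of them, let $\hat f$ equal $f_1$ plus the average of $f_2-f_1$ over those inputs. On the other cells, let $\hat f=f_2$. This construction resembles a coarse-grid correction (Xu, 1996).

**Theorem 4.** *Under Assumptions 1–4,*

$$
E\|\hat f-f_\rho\|_\rho^2\lesssim n^{-2r/(2r+d-2)}+n^{-\gamma}.
$$

*If $\rho_X$ is known, there is an estimator for which the term $n^{-\gamma}$ is absent. With $X$ and the constants as in the lower bounds of Theorem 2, every estimator has worst-case risk $\gtrsim n^{-2r/(2r+d-2)}$ over $\mathcal P_1$, even if it knows $K$ and $\rho_X$. For $\gamma=1$ this lower bound also holds over $\mathcal Q$.*

**Proof.** See Appendix B.8. □

**Corollary 1.** *For $d\ge3$, the minimax risk over $\mathcal Q$ has order $n^{-2m/(2m+d-2)}$ and is attained by $\hat f$. Algorithm (1) misses it by a power of $n$ for every deterministic choice of $(\lambda,\beta)$.*

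Indeed, every $q$ in Theorem 2(c) and (d) exceeds $(d-2)/(2m)$.

### 3.3 Proof framework

Let $J_xf=(f(x),\nabla f(x))$. The derivative reproducing property (Zhou, 2008) gives $\|J_x\|_{\rm HS}\le\kappa$. Since $X$ is convex, it follows that $\|K_x-K_{x'}\|_K\le\kappa|x-x'|$. With $W=\operatorname{diag}(1,\beta,\dots,\beta)$, define operators on $\mathcal H_K$ by

$$
C=E\,J_x^*WJ_x,\qquad\Gamma=E\,J_x^*W^2J_x,\qquad A=C+\lambda .
$$

Hats denote their empirical versions, and $J_i=J_{x_i}$. Unlabelled norms and inner products are those of $\mathcal H_K$. Note that $\Gamma\preceq\bar\beta C$ and $\hat\Gamma\preceq\bar\beta\hat C$.

The normal equations give $f_z=\bar f+\eta$, where

$$
\bar f=\frac1n\sum_i\hat A^{-1}J_i^*WF_\rho(x_i),\qquad
\eta=\frac1n\sum_i\hat A^{-1}J_i^*W(y_i-F_\rho(x_i)).
$$

Given the inputs, $\eta$ is centered. Hence the risk equals $E\|\bar f-f_\rho\|_\rho^2+E\|\eta\|_\rho^2$. We repeatedly use the identity

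$$
\hat A^{-1}=A^{-1}+\hat A^{-1}(C-\hat C)A^{-1}\tag{5}
$$

and, for deterministic $u$, the variance bound

$$
E\|(C-\hat C)u\|^2\le\frac1nE\|J_x^*WJ_xu\|^2\le\frac{\kappa^2}n\langle u,\Gamma u\rangle\le\lambda\theta\langle u,Cu\rangle .\tag{6}
$$

Bounding the noise in the norm of the training loss would lose the gain from the gradients. The next lemma controls it in each direction separately.

**Lemma 1.** *For every bounded operator $T$ from $\mathcal H_K$ to a separable Hilbert space,*

$$
E\|T\eta\|^2\le2(1+\theta)\frac{\sigma^2}n\operatorname{tr}(TA^{-1}\Gamma A^{-1}T^*).
$$

**Proof.** Fix $v$ and put $u=A^{-1}v$. The conditional covariance of $y$ is at most $\sigma^2I$, so $E\langle v,\eta\rangle^2\le\frac{\sigma^2}nE\|\hat\Gamma^{1/2}\hat A^{-1}v\|^2$. By (5),

$$
\|\hat\Gamma^{1/2}\hat A^{-1}v\|\le\|\hat\Gamma^{1/2}u\|+(\bar\beta/\lambda)^{1/2}\|(C-\hat C)u\|.
$$

By (6), the mean square of the right side is at most $2(1+\theta)\langle u,\Gamma u\rangle$. Now sum over $v=T^*e_j$, where $(e_j)$ is an orthonormal basis. □

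The next lemma is a vector-valued form of the leave-one-out bound of Zhang (2003). See also Mourtada and Rosasco (2022).

**Lemma 2.** $E\big[\|\bar f-f_\rho\|_\rho^2+\beta\|\nabla\bar f-\tilde f_\rho\|_\rho^2\big]\le(1+\theta)^2D_\beta(\lambda)$.

Let $G=SA^{-1}S^*$. Its trace also appears in Brogat-Motte et al. (2026), where it controls the value noise. Here $G$ controls the gradient noise as well, and the value noise costs only $\operatorname{tr}G^2$.

**Lemma 3.** *The $j$th eigenvalue of $G$ is at most $g_j$, in either setting of Theorem 1, and*

$$
\operatorname{tr}(SA^{-1}\Gamma A^{-1}S^*)\le\operatorname{tr}G^2+\beta\operatorname{tr}G\le V.
$$

*If $K$ has order $m$, then $\nu_j\lesssim j^{-2m/d}$.*

For lower bounds we use a *periodic model*. The inputs are uniform on $[0,1]^d$, and $y-F_\rho(x)$ is a vector of independent random signs, independent of $x$. The kernel is $\sum_{k\in\mathbb Z^d}\nu_ke^{2\pi ik\cdot(x-x')}$, with eigenvalues $\nu_k=\nu_{-k}\ge0$ now indexed by frequency. Put $\omega_k=4\pi^2|k|^2$ and $c_k=\nu_k(1+\beta\omega_k)$. Sums run over the $k$ with $\nu_k>0$.

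**Lemma 4.** *In the periodic model, suppose $N\ge1$, $\sum_kc_k/(c_k+\lambda)\le N$ and $n\ge c_0N\log(4N)$, with $c_0$ from Proposition 2.*

*(i) For every $\lambda'\le\lambda$, the risk at $(\lambda',\beta)$ is at least*

$$
\frac1{36n}\sum_{k:\ c_k\ge\lambda}\frac1{1+\omega_k}.
$$

*(ii) The risk at $(\lambda,\beta)$ is at least*

$$
\frac1{8n}\sum_{k:\ 12N(1+\beta\omega_k)\le n}\Big(1+\beta\omega_k+\frac\lambda{\nu_k}\Big)^{-2}.
$$

Lemmas 2–4 are proved in Appendices B.1–B.3.

## 4. NUMERICAL COMPARISON

The table lists the exponent $a$ in the squared-error rate $n^{-a}$, ignoring logarithms, for a Sobolev kernel with $\gamma=1$. The entries are computed from the formulas above, and no simulations were run.

| | $d=2,\ m=3$ | $d=3,\ m=3$ | $d=6,\ m=5$ |
|---|---|---|---|
| ul Abdeen et al. (2023) | 0.300 | 0.250 | 0.227 |
| Brogat-Motte et al. (2026), Corollary 3.1 | 0.625 | 0.563 | 0.563 |
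| Values only (Caponnetto and De Vito, 2007) | 0.750 | 0.667 | 0.625 |
| Fixed weight (Theorem 2) | 1 | 0.800 | 0.667 |
| Tuned weight (Theorem 2) | 1 | 0.824 | 0.692 |
| Two runs (Theorem 4) | – | 0.857 | 0.714 |

## 5. CONCLUSION AND FUTURE WORK

We have determined the worst-case rate of algorithm (1) for all $d$, $s$ and $\gamma$, with fixed and with tuned gradient weight. For $d\ge3$ we have also determined the minimax rate over $\mathcal P_1$ when $\rho_X$ is known, or when $\gamma\ge2r/(2r+d-2)$, which includes $\gamma=1$.

Two questions remain. For unknown $\rho_X$ and smaller $\gamma$, we do not know the minimax rate. The term $n^{-\gamma}$ is unavoidable for (1), but clipped estimators can beat it (Steinwart et al., 2009). Also, our lower bounds for (1) concern deterministic parameters, and extending them to parameters selected from the sample is open.

## Appendix A. SUPPLEMENTARY MATERIAL

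**Proposition 1** (Pinelis, 1994). *Let $\xi_1,\dots,\xi_n$ be independent vectors in a separable Hilbert space, and let $t=\log(2/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(i) If $E\xi_i=0$ and $\|\xi_i\|\le a_i$, then $\|\sum_i\xi_i\|^2\le2t\sum_ia_i^2$.*

*(ii) If the $\xi_i$ are identically distributed and $\|\xi_i\|\le a$, then $\|\frac1n\sum_i\xi_i-E\xi_1\|^2\le c\,(tE\|\xi_1\|^2/n+a^2t^2/n^2)$, with $c$ absolute.*

The next statement follows from the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for Hilbert spaces).

**Proposition 2.** *There is an absolute constant $c_0$ with the following property. Let $Z_i$ be i.i.d. positive operators with $\operatorname{tr}Z_i\le N$ and $\|EZ_i\|\le1$, where $N\ge1$. If $n\ge c_0N\log(2N/\delta)$, then $\|\frac1n\sum_iZ_i-EZ_1\|\le1/4$ with probability at least $1-\delta$.*

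**Proposition 3** (Birman and Solomyak, 1967). *For $m>d/2$, the unit ball of $H^m([0,1]^d)$ has metric entropy $\mathcal O(\epsilon^{-d/m})$ in the uniform norm.*

**Proposition 4** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). *Consider laws indexed by $\{\pm1\}^M$. Suppose the Kullback–Leibler divergence is at most 1 whenever two indices differ in one coordinate. Then every estimator of the index has maximal expected Hamming error at least $cM$, with $c>0$ absolute.*

## Appendix B. MISSING PROOFS

For a partition into $\ell^d$ cells of side $h=2\tau/\ell$, let $\Pi$ be the orthogonal projection in $L^2(\rho_X)$ onto functions that are constant on each cell. Its rank is at most $\ell^d$. Summing Assumption 4 over the cells gives

$$
\|(I-\Pi)f\|_\rho^2\le Ph^2\|\nabla f\|_\rho^2.\tag{B.1}
$$

Under Assumption 3, $F_\rho$ is the $L^2(\rho_X)$ limit of $(f_\lambda,\nabla f_\lambda)$ as $\lambda\to0$ with $\beta=1$. Hence (B.1) also applies to $f-f_\rho$, with gradient $\nabla f-\tilde f_\rho$.

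### B.1 Proof of Lemma 2

Draw one more input $x_{n+1}$, and let $f^+$ minimize

$$
\sum_{i\le n+1}|W^{1/2}(F_\rho(x_i)-J_if)|^2+n\lambda\|f\|^2 .
$$

Put $J=J_{n+1}$ and $\xi=W^{1/2}(F_\rho(x_{n+1})-Jf^+)$. Subtracting the normal equations of $f^+$ and $\bar f$ gives $n\hat A(f^+-\bar f)=J^*W^{1/2}\xi$. Therefore

$$
W^{1/2}(F_\rho(x_{n+1})-J\bar f)=\big(I+W^{1/2}J(n\hat A)^{-1}J^*W^{1/2}\big)\xi .
$$

The matrix on the right has norm at most $1+\theta$. The mean square of the left side is the quantity to be bounded. The $n+1$ residuals of $f^+$ are exchangeable, so $(n+1)E|\xi|^2$ is at most the expected minimum of the objective. Evaluating the objective at $f_\lambda$ gives $E|\xi|^2\le D_\beta(\lambda)$. □

### B.2 Proof of Lemma 3

From $A\succeq S^*S$ and $A\succeq\lambda$ we get $G\preceq I$ and $G\preceq SS^*/\lambda$.

For (4) we use Neumann bracketing. The nonzero eigenvalues of $G$ are the min–max values of $\|f\|_\rho^2/\langle f,Af\rangle$. Given $j\ge2$, take $\ell=\lfloor(j-1)^{1/d}\rfloor\ge j^{1/d}/2$. The subspace $\{\Pi f=0\}$ has codimension at most $j-1$. On it, (B.1) bounds the quotient by $Ph^2/\beta\le16P\tau^2j^{-2/d}/\beta$.

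The trace bound follows from $\Gamma\preceq S^*S+\beta A$.

For the last claim, the image under $S$ of the unit ball contains a $j$-dimensional ball of radius $\sqrt{\nu_j}$. Covering it at radius $\sqrt{\nu_j}/2$ takes at least $2^j$ balls. Thus $j\log2\le c_s(2/\sqrt{\nu_j})^s$, and $\nu_j\lesssim j^{-2/s}$.

Also, $\|(I-\Pi)S\|_{\rm HS}^2$ is the mean squared distance of $K_x$ from its cell average, which is at most $d\kappa^2h^2$. Since $\Pi S$ has rank at most $\ell^d$, we get $\sum_{j>\ell^d}\nu_j\le d\kappa^2h^2$ for every $\ell$. Hence $\nu_j\lesssim j^{-1-2/d}$. □

### B.3 Proof of Lemma 4

Complexify $\mathcal H_K$. The functions $\phi_k=\sqrt{\nu_k}e^{2\pi ik\cdot x}$ form an orthonormal basis, and $C\phi_k=c_k\phi_k$. The risk is at least

$$
E\|\eta\|_\rho^2=\frac1n\sum_k\nu_kE\|\hat\Gamma^{1/2}\hat A^{-1}\phi_k\|^2.\tag{B.2}
$$

For every $x$, the operator $A^{-1/2}J_x^*WJ_xA^{-1/2}$ has trace $\sum_kc_k/(c_k+\lambda)\le N$. By Proposition 2, the event $\mathcal E=\{\hat A\succeq\frac34A\}$ has probability at least $1/2$.

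(i) Let $\hat u=(\hat C+\lambda')^{-1}\phi_k$ and $T_k=\langle\hat u,\hat C\phi_k\rangle\ge0$. The quantity $T_k$ is nonincreasing in $\lambda'$. If $c_k\ge\lambda$, then on $\mathcal E$

$$
T_k\ge1-\lambda\langle\phi_k,\hat A^{-1}\phi_k\rangle\ge1-\frac43\cdot\frac{\lambda}{c_k+\lambda}\ge\frac13 .
$$

On the other hand, $T_k=\frac1n\sum_i\langle WJ_i\hat u,J_i\phi_k\rangle$. The Cauchy–Schwarz inequality gives $T_k^2\le\nu_k(1+\omega_k)\|\hat\Gamma^{1/2}\hat u\|^2$. Insert this in (B.2) at $\lambda'$.

(ii) Let $u=A^{-1}\phi_k$. Since $|u|$ is constant, its empirical $L^2$ norm equals $\|u\|_\rho$. The empirical $L^2$ norm of any $f$ is at most $\|\hat\Gamma^{1/2}f\|$ and at most $\|\hat A^{1/2}f\|$. Thus (5) gives

$$
\|\hat\Gamma^{1/2}\hat A^{-1}\phi_k\|\ge\|u\|_\rho-\|\hat A^{-1/2}(C-\hat C)u\|.
$$

The trace bound above yields

$$
E\|A^{-1/2}(C-\hat C)u\|^2\le\frac Nn\langle u,Cu\rangle=\frac Nn(1+\beta\omega_k)\|u\|_\rho^2 .
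$$

Restrict to $\mathcal E$ and use $(a-b)_+^2\ge a^2/2-b^2$. For the indices in (ii), this gives

$$
E\|\hat\Gamma^{1/2}\hat A^{-1}\phi_k\|^2\ge\Big(\frac14-\frac43\cdot\frac1{12}\Big)\|u\|_\rho^2\ge\frac18\|u\|_\rho^2 .
$$

Finally, $\nu_k\|u\|_\rho^2=(1+\beta\omega_k+\lambda/\nu_k)^{-2}$. □

### B.4 Proof of Theorem 1

Lemmas 1–3 give (2). For (3), put $t=\log(2/\delta)$ and $\vartheta=\theta\log(2n/\delta)\ge\theta t$. We use five events, each failing with probability at most $\delta/5$. All constants in this proof are absolute.

*The conditional mean.* The normal equation of $f_\lambda$ gives $\bar f-f_\lambda=\hat A^{-1}\zeta$, where $\zeta$ is the centered sample mean of $\xi=J_x^*W(F_\rho(x)-J_xf_\lambda)$. With $D=D_\beta(\lambda)$, we have

$$
E\|\xi\|^2\le\bar\beta\kappa^2D,\qquad\|\xi\|\le\bar\beta\kappa\big(\sigma+\kappa\sqrt{D/\lambda}\big).
$$

Proposition 1(ii) gives $\|\zeta\|^2/\lambda\lesssim(1+\vartheta)^2(D+\bar\beta\sigma^2t/n)$.

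Let $\mu=c\vartheta\lambda$ with $c$ large. Apply Proposition 2 to $(C+\mu)^{-1/2}J_i^*WJ_i(C+\mu)^{-1/2}$ with $N=\bar\beta\kappa^2/\mu$. It gives $C\preceq2(\hat C+\mu)$, an inequality that holds trivially if $N<1$. Hence $\|S\hat A^{-1}\|^2\lesssim(1+\vartheta)/\lambda$, and

$$
\|\bar f-f_\rho\|_\rho^2\lesssim(1+\vartheta)^3(D+\bar\beta\sigma^2t/n).
$$

*The noise.* Conditionally on the inputs, Proposition 1(i) gives

$$
\|\eta\|_\rho^2\lesssim\frac{\sigma^2t}n\|\hat\Gamma^{1/2}\hat A^{-1}S^*\|_{\rm HS}^2 .
$$

Let $\psi(x)=\|WJ_xA^{-1}S^*\|_{\rm HS}^2$. Then $E\psi\le V$ by Lemma 3, and $\psi\le\bar\beta^2\kappa^2/\lambda=\bar\beta n\theta$. By (5),

$$
\|\hat\Gamma^{1/2}\hat A^{-1}S^*\|_{\rm HS}^2\le\frac2n\sum_i\psi(x_i)+\frac{2\bar\beta}\lambda\|(C-\hat C)A^{-1}S^*\|_{\rm HS}^2 .
$$

Apply Proposition 1(ii) to both terms, using $\|J_x^*WJ_xA^{-1}S^*\|_{\rm HS}^2\le\kappa^2\psi(x)$ for the second. The first term is $\lesssim V+\bar\beta\theta t$, and the second is $\lesssim\theta tV+\bar\beta\theta^2t^2$. This proves (3). □

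### B.5 Proof of Theorem 2: upper bounds

Throughout we use (2), Lemma 3 and $D_\beta\le\bar\beta D_1$. We always take $\lambda\ge1/n$, so that $\theta\lesssim1$.

For (a), $V\lesssim\lambda^{-q}$ with $q=d/(2m)$. Take $\lambda=\max\{1/n,n^{-1/(\gamma+q)}\}$.

For (b), fix $\beta>0$ and take $\lambda=1/n$. Then $V\lesssim\sum_j\min\{j^{-2/d},nj^{-2m/d}\}$. This is $\mathcal O(1)$ for $d=1$ and $\mathcal O(\log n)$ for $d=2$.

For (c), put $\beta_*=\min\{1,\beta\}$. For (d), put

$$
\beta_*=\Omega^{-2/3}\ \ (d=3),\qquad\beta_*=\Omega^{-1}\sqrt{\log\Omega}\ \ (d=4),\qquad\beta_*=\Omega^{-1}\ \ (d\ge5).
$$

In both cases, define $\lambda_*$ and $\Omega\ge3$ for large $n$ by

$$
\lambda_*=\beta_*\Omega^{2-2m},\qquad\lambda_*^\gamma=\Omega^{d-2}/n.\tag{B.3}
$$

Solving these equations shows that the claimed rate has the order of $n^{-\gamma}+\lambda_*^\gamma$.

Take $\lambda=\max\{\lambda_*,1/n\}$, and in (d) take $\beta=\beta_*$. By (4),

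$$
g_j\lesssim\min\{1,\ \beta_*^{-1}j^{-2/d},\ \beta_*^{-1}\Omega^{2m-2}j^{-2m/d}\}.
$$

Splitting the sums at $j=\Omega^d$ gives

$$
\sum_jg_j\lesssim\frac{\Omega^{d-2}}{\beta_*},\qquad
\sum_jg_j^2\lesssim\begin{cases}\beta_*^{-3/2},&d=3,\\ \beta_*^{-2}\log\Omega,&d=4,\\ \beta_*^{-2}\Omega^{d-4},&d\ge5.\end{cases}
$$

In every case $V\lesssim\Omega^{d-2}$, which proves the upper bounds. □

### B.6 Proof of Theorem 2: lower bounds

*Step 1: the term $n^{-\gamma}$.* Let $n\ge16$. Let the first coordinate $x^1$ have density $2-2/n$ on $[0,\frac12]$ and $2/n$ on $(\frac12,1]$. Let the other coordinates be independent and uniform.

On an interval $[t_0,t_0+h]$, a nonincreasing density $w$ satisfies $(f(t)-f(t_0))^2w(t)\le h\int_{t_0}^{t_0+h} f'^2w$. Integrating this and tensorizing the variance gives Assumption 4 with $P=1$.

Fix a smooth function $v(x^1)$ that equals 0 for $x^1\le\frac12$ and 1 for $x^1\ge\frac34$. Let $\mathcal H_K$ have the orthonormal basis $u_1=n^{-1/2}$, $u_2=n^{-1/2}+v$. Take $f_\rho\equiv a=n^{-\gamma/2}$ and $y=(a,0)$. Then $D_1(\lambda)\le a^2\min\{1,n\lambda\}\le\lambda^\gamma$. The unit ball is two-dimensional and bounded in $C^1$, so the pair lies in $\mathcal P_1$.

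With probability $(1-1/n)^n\ge1/4$, no input has $x^1>\frac12$. The objective (1) is then symmetric in the two coefficients, so $f_z=b(1+\sqrt n\,v/2)$ for some real $b$. If $|b-a|\ge a/2$, the region $x^1\le\frac12$ contributes at least $a^2/8$ to the squared error. Otherwise $f_z-f_\rho\ge a\sqrt n/8$ on the region $x^1\ge\frac34$, which has mass $1/(2n)$. Thus the risk is $\gtrsim n^{-\gamma}$ for every $(\lambda,\beta)$.

*Step 2: parts (c) and (d).* Use (B.3). By Step 1, we may assume $\gamma+q>1$ in (c) and $\lambda_*\ge1/n$ in (d). Since $\Omega^d\le\Omega^{2m-2}=\beta_*/\lambda_*$, for large $n$ and some $c>0$ we have

$$
\Omega^d\le n\beta_*,\qquad\Omega^d\le n^{1-c}.\tag{B.4}
$$

Take the periodic model with $\nu_k=\lambda_*/(1+\beta_*\omega_k)$ for $|k|\le\Omega$, and $\nu_k=0$ otherwise. Then $\nu_k\le\Omega^{2-2m}/(1+\omega_k)$. This gives $\sum_k\nu_k(1+\omega_k)\lesssim1$, which is Assumption 2. It also gives $\nu_k\lesssim(1+|k|^2)^{-m}$, so the covering condition follows from Proposition 3.

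Take $F_\rho=(a,0)$ with $a=\lambda_*^{\gamma/2}$. Then $D_1(\lambda)\le a^2\min\{1,\lambda/\lambda_*\}\le\lambda^\gamma$. By (B.4), Lemma 4 applies at every $(\lambda,\beta)$, with $N\asymp\Omega^d$ equal to the rank of $K$. There are three cases.

Suppose $\lambda\ge\lambda_*$. Since $\bar f-f_\rho=-\lambda\hat A^{-1}f_\rho$,

$$
\Big|\int(\bar f-f_\rho)\,dx\Big|=a\lambda\langle\phi_0,\hat A^{-1}\phi_0\rangle\ge\frac{a\lambda}{\langle\phi_0,\hat A\phi_0\rangle}=\frac{a\lambda}{\lambda_*+\lambda}\ge\frac a2 .
$$

The risk is therefore at least $\lambda_*^\gamma/4$.

Suppose $\lambda<\lambda_*$ and $\beta\ge\beta_*$. Then $c_k\ge\lambda$ for all $|k|\le\Omega$, and Lemma 4(i) gives risk $\gtrsim\Omega^{d-2}/n$.

Suppose $\lambda<\lambda_*$ and $\beta<\beta_*$, which occurs only in (d). Then

$$
1+\beta\omega_k+\lambda/\nu_k\lesssim1+\beta_*\omega_k\qquad(|k|\le\Omega).\tag{B.5}
$$

Fix a small $c_1>0$. By (B.4) and $\beta_*\to0$, every $k$ with $|k|\le c_1/\beta_*$ satisfies $|k|\le\Omega$ and $12N(1+\beta\omega_k)\le n$ for large $n$. Lemma 4(ii) bounds the risk below by a constant times

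$$
\frac1n\sum_{|k|\le c_1/\beta_*}(1+\beta_*\omega_k)^{-2}\gtrsim\frac{\Omega^{d-2}}n.\tag{B.6}
$$

Indeed, the sum has order $\beta_*^{-3/2}$ for $d=3$, order $\beta_*^{-2}\log(1/\beta_*)$ for $d=4$, and order $\beta_*^{2-d}$ for $d\ge5$. By (B.3), the risk is $\gtrsim\lambda_*^\gamma$ in all three cases.

*Step 3: part (b).* Step 1 settles $d=1$. For $d=2$, repeat Step 2 with $\Omega=n^{1/(4m)}$, $\beta_*=1/\Omega$ and $\lambda_*=\beta_*\Omega^{2-2m}\ge n^{-1/2}$. Condition (B.4) holds. The three cases give lower bounds of orders $\lambda_*^\gamma$, $(\log\Omega)/n$ and $\Omega/n$. Each is $\gtrsim(\log n)/n$.

*Step 4: part (a).* Fix $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac13,\frac23]^d$. Divide $[0,1]^d$ into $\ell^d$ equal cubes $Q$, and let $\varphi_Q$ be $\varphi$ rescaled to $Q$. Put

$$
K(x,x')=\ell^{d-2m}\sum_Q\varphi_Q(x)\varphi_Q(x').
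$$

Assumption 2 holds because $2m\ge d+2$. For integer $k\ge0$, disjointness of the supports gives $\|\sum_Qa_Q\varphi_Q\|_{H^k}^2\lesssim\ell^{2k-d}\sum_Qa_Q^2$. Interpolation yields $\|f\|_{H^m}\lesssim\|f\|_K$ for the periodic Sobolev norm, and Proposition 3 gives the covering condition.

For signs $\epsilon_Q$, take $f_\rho=a\sum_Q\epsilon_Q\varphi_Q$, so that $\|f_\rho\|_K^2=a^2\ell^{2m}$. Given $x$, let the coordinates of $y$ be independent and $\pm1$-valued, with means $(f_\rho(x),\nabla f_\rho(x))$.

Let $\rho_X$ be uniform on the union of the rescaled cubes $[\frac13,\frac23]^d$, where $\nabla f_\rho=0$. Choose $\ell=\lceil n^{1/(2\gamma m+d)}\rceil$ and $a=c\ell^{-\gamma m}$ with $c$ small. Then $D_1(\lambda)\le a^2\min\{1,\lambda\ell^{2m}\}\le\lambda^\gamma$.

Two sample laws that differ in one sign have divergence $\lesssim na^2\ell^{-d}\le c^2$. Decode each sign as that of the $L^2(\rho_X)$ inner product of the estimator with $\varphi_Q$. A wrong sign costs squared error $\gtrsim a^2\ell^{-d}$. By Proposition 4, every estimator has maximal risk $\gtrsim a^2\asymp n^{-\gamma/(\gamma+d/(2m))}$.

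Negating all labels in one cube negates the corresponding coefficient of $f_z$. Hence the risk of $f_z$ is the same for all sign patterns, and one pattern serves for all $(\lambda,\beta)$. Together with Step 1, this proves (a). □

### B.7 Proof of Theorem 3

The upper bounds follow from B.5. For the lower bounds, use (B.3) with $\gamma=1$. Then $n\lambda_*=\Omega^{d-2}\to\infty$, and (B.4) holds. Given $(\lambda,\beta)$, we find $\rho\in\mathcal Q$ with risk $\gtrsim\lambda_*$.

Put $\Lambda=\max\{\Omega^{-2m},\beta\Omega^{2-2m}\}$. Since $2m-2>d$, the periodic model with kernel $K_m$ satisfies $\sum_kc_k/(c_k+\Lambda)\lesssim\Omega^d$. In the first two cases we use this model with $f_\rho=0$.

*Case 1: $\lambda\le\Lambda$.* We have $c_k\ge\Lambda$ for $1\le|k|\le\Omega/2$. Lemma 4(i), applied at $\Lambda$, gives risk $\gtrsim\Omega^{d-2}/n=\lambda_*$.

*Case 2: $\Lambda<\lambda\le\bar\beta\lambda_*$.* These inequalities imply $\min\{1,\beta\}<\beta_*$. So the weight is tuned, $\beta<\beta_*$, and $\lambda\le\lambda_*$. Then (B.5) holds, and (B.6) gives the claim as before.

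*Case 3: $\lambda>\bar\beta\lambda_*$.* Here $\theta\le\kappa^2/(n\lambda_*)\to0$. Set

$$
\mu=\min\{1,\lambda/\bar\beta\},\quad b=\max\{\min\{1,\beta\},\mu^{1/m}\},\quad l=\lceil b^{-1/2}\rceil,\quad L=4\big\lceil(b/\mu)^{1/(2m-2)}\big\rceil .
$$

Then $\mu\ge\lambda_*$, $\beta\le\bar\beta b$ and $L\ge4l$. Take the input density $w=1+\frac12\cos(2\pi Lx^1)$.

We choose the error first and the target afterwards. Let $\chi_j=\exp(2\pi ijx^1)$ and

$$
e=\chi_l-\alpha\chi_{l+L},\qquad\alpha=\frac{4(1+4\pi^2\beta l^2)}{1+4\pi^2\beta l(l+L)}.
$$

We have $\alpha\le16l/L$. If $b=\min\{1,\beta\}$, this follows from $\beta l^2\ge1$. Otherwise $L=4l$, and it follows from $\alpha\le4$. Consequently $\|e\|\lesssim lL^{m-1}\asymp\mu^{-1/2}$.

The function $Ce$ depends only on $x^1$. In terms of the Fourier coefficients $e_j$ of $e$, and $w_0=1$, $w_{\pm L}=1/4$,

$$
\langle Ce,\chi_k\rangle=\sum_jw_{k-j}(1+4\pi^2\beta jk)e_j .
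$$

This vanishes at $k=l$ by the choice of $\alpha$. The only other possible frequencies are $l-L$, $l+L$ and $l+2L$. There $|k|\asymp L$, and the sum is $\mathcal O(\bar\beta blL)$. Hence

$$
\|Ce\|\lesssim\bar\beta blL^{1-m}\asymp\bar\beta\mu^{1/2}.
$$

Replace $e$ by its real part, which preserves both norm bounds. Since $\lambda\ge\bar\beta\mu$, the target $f_\rho=c\sqrt\mu\,\lambda^{-1}Ae$ has norm at most 1 for a small constant $c$. Use the noise-free labels $y=J_xf_\rho$. Then

$$
f_z-f_\rho=-\lambda\hat A^{-1}f_\rho=-c\sqrt\mu\,\big(e+\hat A^{-1}(C-\hat C)e\big).
$$

Let $v\in\mathcal H_K$ represent the functional $f\mapsto\int f\cos(2\pi lx^1)\,dx$, so that $\langle v,e\rangle=1/2$. Integration by parts shows that $|\langle v,f\rangle|\lesssim\min\{\|f\|_\rho,\|\nabla f\|_\rho\}$. Hence $\langle v,A^{-1}v\rangle\lesssim1/\bar\beta$. By (5) and (6),

$$
E\|\hat A^{-1}v\|^2\le\frac{2(1+\theta)}\lambda\langle v,A^{-1}v\rangle\lesssim\frac1{\lambda\bar\beta},\qquad
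E\|(C-\hat C)e\|^2\le\lambda\theta\|e\|\|Ce\|\lesssim\lambda\theta\bar\beta .
$$

The Cauchy–Schwarz inequality gives $E|\langle v,\hat A^{-1}(C-\hat C)e\rangle|\lesssim\sqrt\theta\to0$. For large $n$, therefore,

$$
E\|f_z-f_\rho\|_\rho^2\gtrsim E\langle v,f_z-f_\rho\rangle^2\gtrsim\mu\ge\lambda_* .\qquad\square
$$

### B.8 Proof of Theorem 4

*Upper bound.* Let $e_i=f_i-f_\rho$. Let $n_Q$ count the additional inputs in a cell $Q$, and let $\operatorname{Var}_Q$ denote variance under $\rho_X$ conditioned on $Q$.

If $n_Q\ge1$, then on $Q$

$$
\hat f-f_\rho=(I-\Pi)e_1+\Pi e_2+\Delta_Q .
$$

Given $n_Q$ and the first sample, $\Delta_Q$ is centered with variance $\operatorname{Var}_Q(e_2-e_1)/n_Q$. If $n_Q=0$, the squared error on $Q$ is $\int_Q(\Pi e_2)^2d\rho_X+\rho_X(Q)\operatorname{Var}_Q(e_2)$. Since $E(n_Q+1)^{-1}\le\min\{1,1/(n\rho_X(Q))\}$, we obtain

$$
E\|\hat f-f_\rho\|_\rho^2\lesssim E\|(I-\Pi)e_1\|_\rho^2+E\|\Pi e_2\|_\rho^2+\sum_Q\min\Big\{\rho_X(Q),\frac1n\Big\}E\operatorname{Var}_Q(e_2).\tag{B.7}
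$$

Split $e_i=(\bar f_i-f_\rho)+\eta_i$. Both runs have $\theta\le\kappa^2$. By Lemma 2 and (B.1), the conditional means contribute $\lesssim\ell^{-2}\lambda_1^\gamma+\lambda_2^\gamma\lesssim\ell^{-2r}+n^{-\gamma}$ to (B.7).

For the noise, note that $\Gamma\preceq A$ when $\beta=1$. Let $G_i$ be the operator $G$ at $\lambda_i$. By (B.1), the $j$th eigenvalue of $(I-\Pi)G_1(I-\Pi)$ is at most $\min\{Ph^2,\nu_j/\lambda_1\}$. Lemmas 1 and 3 give

$$
E\|(I-\Pi)\eta_1\|_\rho^2\lesssim\frac1n\sum_j\min\{\ell^{-2},\ell^{2m-2}j^{-2m/d}\}\lesssim\frac{\ell^{d-2}}n
$$

and

$$
E\|\Pi\eta_2\|_\rho^2\lesssim\frac1n\operatorname{tr}(\Pi G_2\Pi)\lesssim\frac1n\sum_{j\le\ell^d}j^{-2/d}\lesssim\frac{\ell^{d-2}}n .
$$

For $x,x'$ in the same cell, Lemma 1 also gives

$$
E(\eta_2(x)-\eta_2(x'))^2\lesssim\frac{\|K_x-K_{x'}\|^2}{n\lambda_2}\lesssim\ell^{-2}.
$$

So $\eta_2$ contributes $\lesssim\ell^{d-2}/n$ to the last sum in (B.7). The total is $\lesssim\ell^{-2r}+\ell^{d-2}/n+n^{-\gamma}$, which is the claimed bound.

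*Known input law.* Take $\beta=1$, $\lambda_1=\ell^{2-2m}$ and $\lambda_2=n^{-1/\gamma}$. Define

$$
f_i'=(C+\lambda_i)^{-1}\frac1n\sum_{j=1}^nJ_j^*y_j,
$$

and return $(I-\Pi)f_1'+\Pi f_2'$. Each $f_i'$ has mean $f_{\lambda_i}$ and covariance at most $\frac{\sigma^2}n(C+\lambda_i)^{-1}$. By (B.1), the squared bias is $\lesssim\ell^{-2r}+1/n$. The two trace estimates above bound the variance by a constant times $\ell^{d-2}/n$.

*Lower bound.* This is the standard hypercube argument. Repeat Step 4 of B.6 with $\rho_X$ uniform on $[0,1]^d$, $\ell=\lceil n^{1/(2r+d-2)}\rceil$ and $a=c\ell^{-r}$. Since $r\ge1$, all label means lie in $[-\frac12,\frac12]$ for small $c$. Moreover,

$$
D_1(\lambda)\lesssim a^2\ell^2\min\{1,\lambda\ell^{2m-2}\}\le c^2\lambda^\gamma,
$$

and neighboring sample laws have divergence $\lesssim na^2\ell^{2-d}\le c^2$. Proposition 4 gives maximal risk $\gtrsim a^2\asymp n^{-2r/(2r+d-2)}$. When $\gamma=1$, we have $\|f_\rho\|_{K_m}\lesssim a\ell^m=c$, so these laws belong to $\mathcal Q$. □
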